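\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}

\title{\bf A prognostic marker identifies causal hazard ratios under unmeasured baseline confounding when a binary exposure is measured at sparse time points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohort studies of aspirin and survival after colorectal cancer face two obstacles. The start of treatment is seen only through occasional questionnaires, and it may depend on unrecorded aspects of health. We show that both can be overcome with a baseline marker, such as a tumor subtype unknown to the patient, that affects prognosis but is independent of the confounder, the initiation time and the questionnaire times. The confounder is assumed to multiply the hazard by a time-constant factor. Its joint distribution with the initiation time is not modeled, and no instrument is used. Suppose the marker is binary, and initiation and questionnaire times range over the follow-up period. Then constant subtype-specific hazard ratios are identified if the factor has a finite mean. A common time-varying hazard ratio is identified without a moment condition, unless it equals one throughout an initial period. Questionnaire times may be informative, provided that arbitrarily short censoring intervals occur throughout follow-up. Under an overlap condition, two fixed questionnaires identify the sign of a common constant effect. For independent questionnaire times, we construct explicit root-$n$ asymptotically normal estimators, under smoothness, overlap and a nondegeneracy condition that excludes the null. One questionnaire per participant is enough.
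\end{abstract}

\noindent{\it Keywords:} Frailty; Interval Censoring; Proportional Hazards; Risk-set Calibration; Unmeasured Confounding.

\section{Introduction}
\label{Sec:Intro}

The proportional hazards (PH) model \citep{cox} is the usual tool for relating survival to a treatment that begins during follow-up. Its partial likelihood requires the starting time to be known, and a causal reading of its coefficient requires that time to be unrelated to unrecorded prognostic factors. In cohort studies both requirements commonly fail. We consider a binary exposure that switches once from zero to one, at a time that is never observed exactly and that may depend in an unspecified way on an unmeasured baseline determinant of survival.

Our starting point is the work of \citet{nevo} on aspirin use after a diagnosis of colorectal cancer (CRC). The scientific question is whether aspirin prolongs survival, and for which tumor subtypes \citep{liao}. Nevo et al.\ estimated the association by inserting a calibration model for the initiation time into the partial likelihood. They left open the assumptions under which causal estimands could be identified. Two side remarks in their analysis suggest an answer. They used one calibration model for all subtypes, because the subtype was unknown at diagnosis and should not inform initiation. They also warned that a strong predictor of death can appear to predict aspirin use only because death ends the questionnaires. If the first remark is right, then any association between subtype and aspirin history among survivors is produced by selection. We show that, in a multiplicative frailty model, this association determines the causal effect.

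Methods for intermittently measured covariates \citep{goggins,cao,nevo} do not address unmeasured confounding, and recent work on interventions on the time to treatment \citep{martinussen,zhao} takes that time as observed. The closest identification result is the timing-of-events theorem of \citet{abbring}. For single spells, it requires exact treatment times, a mixed PH model for initiation as well as for the outcome, and covariates that move the two regression functions over an open subset of the plane. We need none of these. In exchange, we exclude the marker from the initiation process and do not let the effect depend on time since initiation, so neither result contains the other. \citet{beyhum} leave initiation unmodeled but need an instrument, and their estimator uses parametric structural hazards. Our marker plays the opposite role to an instrument, since it moves the outcome and not the treatment. Independence between a marker and an exposure is known to help in studying their interaction \citep{piegorsch,vanderweele}. Here it identifies the effect of the exposure itself.

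Several of our tools have precedents. Quantiles are matched across groups that share a latent distribution in \citet{athey} and \citet{torgovitsky}. The use of a finite frailty mean near time zero is due to \citet{elbers}. \citet{brinch} and \citet{hausman} exploit time-dependent covariates in frailty models, but require them to be independent of the frailty. Averaging ratios of derivatives to reach the root-$n$ rate follows \citet{horowitz} and \citet{chiappori}; see also \citet{newey}.

We make three contributions. First, we show what two fixed questionnaires reveal about a common constant effect: its sign, under an overlap condition, and its size, if the marker is continuous and acts proportionally and support and moment conditions hold (Theorem \ref{Thm:Fixed}). Second, and mainly, we show that a binary marker suffices when initiation and questionnaire times range over the follow-up period. It identifies a common time-varying effect that is not initially absent (Theorem \ref{Thm:NP}). If the frailty has a finite mean, it identifies constant subtype-specific effects at every parameter value (Theorem \ref{Thm:Const}). Third, for independent questionnaire times and under smoothness, overlap and nondegeneracy conditions, we give root-$n$ estimators that use no parametric model for the baseline hazards, the confounder or the initiation time (Theorem \ref{Thm:Asy}).

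Section \ref{Sec:Data} describes the data structure and Section \ref{Sec:Model} the model. Section \ref{Sec:Match} gives the identification results and the estimators, and Section \ref{Sec:Asy} their asymptotic properties. Section \ref{Sec:Ex} contains two examples and Section \ref{Sec:Conc} concludes. Proofs are in the Appendix.

\section{Data description}
\label{Sec:Data}

Time is measured from diagnosis, and follow-up ends at $\tau<\infty$. Let $T$ be the survival time, $C\in(0,\tau]$ the censoring time and $\tilde T=\min(T,C)$. Let $V\in(0,\infty]$ be the time at which the participant would start treatment if alive, and let $X(t)=I\{t\ge V\}$. Let $G\in\{0,1\}$ be a baseline marker, which we call the \textit{subtype}. In the CRC studies, it is a molecular feature of the tumor that is available to the analyst but was not known at diagnosis.

Let $\W\subset(0,\tau)$ be the set of times at which the participant would answer a questionnaire if still followed. Its size is bounded by a constant. We observe $n$ independent copies of
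\[
O=\bigl(G,\ \tilde T,\ I\{T\le C\},\ \{(w,X(w)):w\in\W,\ w<\tilde T\}\bigr).
\]
In particular, the exposure status at death is not recorded. Let $w_L$ be the last time in $\W$ with $X=0$, or zero if there is none. Let $w_R$ be the first time in $\W$ with $X=1$, or infinity if there is none. Then $w_L<V\le w_R$.

\section{The main model}
\label{Sec:Model}

Let $U\in(0,\infty)$ be an unmeasured confounder, or frailty. Given $(U,V,\W)$ and $G=g$, the hazard of $T$ is
\begin{equation}
\label{Eq:Model}
U\bigl[\lambda_g(t)\{1-X(t)\}+\mu_g(t)X(t)\bigr],
\end{equation}
where the untreated hazards $\lambda_0,\lambda_1$ and the treated hazards $\mu_0,\mu_1$ are unspecified. For the causal interpretation, let $T^v$ be the survival time had treatment been started at $v$. We take $T=T^V$, and give $T^v$ the conditional hazard \eqref{Eq:Model} with $I\{t\ge v\}$ in place of $X(t)$. Then
\[
\theta_g(t)=\exp\{\beta_g(t)\}=\mu_g(t)/\lambda_g(t)
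\]
is the causal hazard ratio in subtype $g$ at a fixed level of $U$. We say that the effect is \textit{common} if $\beta_0(t)=\beta_1(t)=\beta(t)$, and that the effects are \textit{constant} if they do not depend on $t$. Constant effects give a separate PH model for each subtype, as in \citet{nevo}, with the covariate term replaced by the unobserved $U$.

We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item $G$ is independent of $(U,V,\W)$, and $0<P(G=1)<1$.
\item The functions $\lambda_g$ and $\mu_g$ are positive, continuous and integrable on $(0,\tau)$, and $\lambda_1>\lambda_0$.
\item Given $G$, $C$ is independent of $(U,V,\W,T)$, and $P(C>t|G)>0$ for $t<\tau$.
\end{enumerate}
Assumption (A1) is the substantive one. It requires the subtype to be independent of the confounder as well as of initiation. Assumption (A2) says that subtype 1 has the worse untreated prognosis. Nothing is assumed about the dependence between $U$ and $V$. If the assumptions hold only within levels of measured covariates, the identification results apply within those levels.

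Let $\Lambda_g$ and $M_g$ be the integrals of $\lambda_g$ and $\mu_g$ from zero, and put
\[
e_g=\Lambda_g-M_g,\qquad b=e_1-e_0,\qquad H_g(v,t)=M_g(t)+e_g(v\wedge t).
\]
The cumulative hazard at $t$ is then $UH_G(V,t)$. A quantity is \textit{identified} if it takes its true value in every specification that satisfies the stated assumptions and gives the true distribution of $O$.

\section{A matching approach}
\label{Sec:Match}

For an event $D$ determined by $(U,V,\W)$, Assumption (A1) gives
\begin{equation}
\label{Eq:Key}
P_g(D,t):=P(D,\,T>t\,|\,G=g)=E\bigl[I_D\exp\{-UH_g(V,t)\}\bigr].
\end{equation}
The expectation is over the same distribution for both subtypes. If $D$ is determined by the questionnaires up to time $t<\tau$, then $P_g(D,t)$ is identified. Indeed, by (A3) it equals $S_g(t)P(D|\tilde T>t,G=g)$, where $S_g(t)=P(T>t|G=g)$.

Consider participants who start treatment at $v$. By \eqref{Eq:Key}, the fraction of them in subtype 0 who survive to $t_0>v$ equals the fraction in subtype 1 who survive to $t_1>v$ exactly when $H_0(v,t_0)=H_1(v,t_1)$. This condition is
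\begin{equation}
\label{Eq:Match}
\Phi(v,t_0,t_1):=M_0(t_0)-M_1(t_1)-b(v)=0,
\end{equation}
which is free of the confounder. Early and late initiators may differ arbitrarily in $U$, so we never compare their survival. We compare the pairs of times that match the two subtypes within each of these groups. Those pairs change with $v$ only through $b$, which vanishes when treatment has no effect.

\subsection{Fixed questionnaire times}

Let $0<w_1<w_2<\tau$. Define the early and late initiators by
\[
D_1=\{w_R\le w_1\},\qquad D_2=\{w_L\ge w_1,\ w_R\le w_2\}.
\]
Questionnaires at $w_1$ and $w_2$ suffice to observe these events, and response to them may depend on $(U,V)$.

\begin{theorem}
\label{Thm:Fixed}
Suppose that $P(D_1)>0$ and $P(D_2)>0$, and that the effect $\beta$ is common and constant.
\begin{enumerate}[label=(\alph*)]
\item Assume (A1)--(A3). If $t_0,t_1\in[w_2,\tau)$ satisfy $P_0(D_1,t_0)=P_1(D_1,t_1)$, then
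\[
\operatorname{sign}(\beta)=\operatorname{sign}\{P_1(D_2,t_1)-P_0(D_2,t_0)\}.
\]
In particular, the difference is zero if and only if $\beta=0$.
\item Let $G$ instead be real valued, independent of $(U,V,\W)$, with an interval in its support. Let $\lambda_g(t)=\lambda(t)e^{\gamma g}$, with $\gamma\ne0$ unknown and $\lambda$ unknown, positive, continuous and integrable. Assume (A3), $E(U)<\infty$, and that the support of $V$ given $D_1$ contains $0$ and $w_1$. Then $\beta$ is identified.
\end{enumerate}
\end{theorem}

The existence of the pair $(t_0,t_1)$ in part (a) is an overlap condition on two observable survival curves.

\subsection{Varying questionnaire times}

In the CRC cohorts, diagnosis is not synchronized with the questionnaire cycle, so the questionnaire times vary between participants. We consider two schedules.
\begin{enumerate}[label=(S\arabic*)]
\item $\W$ is independent of $(U,V)$. Every open subinterval of $(0,\tau)$ contains $V$ with positive probability, and contains a point of $\W$ with positive probability.
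\item $P(a\le w_L,\ w_R\le a')>0$ for all $0<a<a'<\tau$.
\end{enumerate}
Schedule (S1) allows a single questionnaire per participant. Schedule (S2) needs occasional closely spaced questionnaires, but allows their timing to depend on both $U$ and $V$. We also use a nondegeneracy condition, which is imposed only on the true specification.
\begin{enumerate}[label=(N)]
\item There is no $\epsilon>0$ such that $b$ vanishes on $(0,\epsilon)$.
\end{enumerate}
For a common effect, $b'=(1-\theta)(\lambda_1-\lambda_0)$, so (N) says that $\beta(t)$ is not zero throughout an initial period. For constant effects, (N) fails only if $\beta_0=\beta_1=0$, or if $\Lambda_1=c\Lambda_0$ near zero with $c(1-\theta_1)=1-\theta_0$.

\begin{theorem}
\label{Thm:NP}
Assume (A1)--(A3), (N), and either (S1) or (S2). Then $\mu_0$, $\mu_1$ and $\lambda_1-\lambda_0$ are identified on $(0,\tau)$ up to one common positive factor. In particular, a common effect is identified for all $t\in(0,\tau)$ by
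\begin{equation}
\label{Eq:Wald}
\exp\{\beta(t)\}=\frac{\mu_1(t)-\mu_0(t)}{\lambda_1(t)-\lambda_0(t)}.
\end{equation}
\end{theorem}

Theorem \ref{Thm:NP} assumes no proportionality among the four baseline hazards and no moment of $U$. Formula \eqref{Eq:Wald} is the effect of the marker after initiation divided by its effect before initiation. The next result lets the subtype modify the effect, which is the hypothesis of interest in the CRC studies. It does not need (N).

\begin{theorem}
\label{Thm:Const}
Assume (A1)--(A3), constant effects, $E(U)<\infty$, and either (S1) or (S2). Then $\beta_0$ and $\beta_1$ are identified. Under (S1), so is $P(T^v>t|G=g)$ for all $v\in[0,\infty]$, $t<\tau$ and $g=0,1$.
\end{theorem}

\subsection{Estimation from risk-set calibration curves}
\label{SubSec:Est}

The proofs of these theorems use limits at time zero and analytic continuation, which are poor bases for estimation. Under (S1) and the smoothness conditions of Section \ref{Sec:Asy}, both can be avoided. For $w\le t$, let
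\[
K_g(w,t)=S_g(t)\,P(V\le w\,|\,T>t,G=g),\qquad k_g=\partial_wK_g,\qquad N_g(t)=S_g(t)-K_g(t,t).
\]
The second factor of $K_g$ is the distribution fitted in the risk-set calibration of \citet{nevo}, here taken separately by subtype. We express the effects through $\xi=(K_0,K_1,S_0,S_1)$.

Let $\sigma_g(v,t)$ be the solution $s\in(v,\tau)$ of $k_{1-g}(v,s)=k_g(v,t)$, when there is one, and let $q_g=\partial_v\sigma_g/\partial_t\sigma_g$. By \eqref{Eq:Match}, $M_0(\sigma_1)=M_1(t)+b(v)$ and $M_1(\sigma_0)=M_0(t)-b(v)$. Therefore
\begin{equation}
\label{Eq:q}
q_1(v,t)=b'(v)/\mu_1(t),\qquad q_0(v,t)=-b'(v)/\mu_0(t).
\end{equation}

Fix an open interval $J$ with closure $\bar J\subset(0,\tau)$, a compact interval $I_0\subset(0,\inf J)$, and disjoint compact intervals $I_1,I_2\subset J$ with $I_1$ to the left of $I_2$. Let $\chi_j$ be an infinitely differentiable probability density supported in the interior of $I_j$. These \textit{windows} must satisfy the following conditions.
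\begin{enumerate}[label=(W\arabic*)]
\item $\sigma_0$ and $\sigma_1$ exist on $I_0\times\bar J$.
\item $\sigma_1$ exists on $I_1\times I_2$ and takes its values there in $J$.
\item $\int\chi_0b'\ne0$.
\item $\Lambda_1(v)<\Lambda_0(\sup J)$ for $v\in I_1$.
\end{enumerate}
The scale of $U$ is arbitrary, and we choose it so that $|\int\chi_0b'|=1$. Then, by \eqref{Eq:q},
\begin{equation}
\label{Eq:m}
m_g(t):=\Bigl|\int\chi_0(v)q_g(v,t)\,dv\Bigr|^{-1}
\end{equation}
equals $\mu_g(t)$ on $\bar J$.

\textit{A common effect.} Since $b'=(\lambda_1-\lambda_0)-(\mu_1-\mu_0)$, formula \eqref{Eq:Wald} shows that the weighted average $\bar\beta=\int\chi_1(v)\beta(v)dv$ is
\begin{equation}
\label{Eq:bar}
\bar\beta=-\int\chi_1(v)\log\left\{1+\frac{\int\chi_2(t)m_1(t)q_1(v,t)\,dt}{m_1(v)-m_0(v)}\right\}dv.
\end{equation}

\textit{Constant subtype-specific effects.} Because $H_0(v,\sigma_1)=H_1(v,t)$, the function
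\begin{equation}
\label{Eq:Delta}
\Delta(v):=\int\chi_2(t)\left\{\int_v^{\sigma_1(v,t)}m_0-\int_v^tm_1\right\}dt
\end{equation}
equals $\Lambda_1(v)-\Lambda_0(v)$ on $I_1$. Define $y(v,x)$ by $\int_v^{y(v,x)}m_0=x\Delta(v)$. For a candidate value $\theta$ of $\theta_0$, let $w_z=y(v,z\theta)$, $t_z=y(v,z\theta+1-z)$ and
\begin{equation}
\label{Eq:R}
R(v,\theta)=N_0\{y(v,\theta)\}+\int_0^1k_0(w_z,t_z)\frac{\theta\Delta(v)}{m_0(w_z)}\,dz.
\end{equation}
This uses subtype 0 to predict the fraction of subtype 1 that is alive and untreated at $v$. We show in the Appendix that $\theta_0$ is the only root of
\begin{equation}
\label{Eq:Q}
Q(\theta):=\int\chi_1(v)\{R(v,\theta)-N_1(v)\}\,dv=0
\end{equation}
among the $\theta>0$ for which $y(v,\theta)\in J$ on $I_1$. Finally, $\lambda_1=\lambda_0+\Delta'$ gives
\begin{equation}
\label{Eq:theta1}
\theta_1=\frac{\int\chi_1m_1}{\theta_0^{-1}\int\chi_1m_0-\int\chi_1'\Delta}.
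\end{equation}

It remains to estimate $\xi$. Let $\kappa$ be an infinitely differentiable kernel supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,8$. For a bandwidth $h$, let
\[
\hat A_g(w,t)=\frac1{nh}\sum_{i:G_i=g}\ \sum_{W\in\W_i}X_i(W)\,\kappa\Bigl(\frac{w-W}{h}\Bigr)\int I\{\tilde T_i>t+hu\}\kappa(u)\,du,
\]
and let $\hat B_g$ be the same sum without the factor $X_i(W)$. For $w\le t$, only observed questionnaires contribute. With $S_g^{KM}$ the Kaplan--Meier estimator in subtype $g$, put
\[
\hat S_g(t)=\int S_g^{KM}(t+hu)\kappa(u)\,du,\qquad \hat K_g=\hat S_g\hat A_g/\hat B_g .
\]
These are computed on a triangle $\D=\{\tau_1\le w\le t\le\tau_2\}$. Here $0<\tau_1<\min I_0$, and $\tau_2<\tau$ exceeds $\sup J$ and the values of $\sigma_g$ in (W1). The estimators $\hat{\bar\beta}$ and $\hat\beta_g=\log\hat\theta_g$ are obtained by using $\hat\xi$ in place of $\xi$ in the definitions of $\sigma_g$ and $q_g$ and in \eqref{Eq:m}--\eqref{Eq:theta1}. An estimator is set to zero if one of its steps is undefined.

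\section{Asymptotic properties}
\label{Sec:Asy}

We use the following smoothness conditions, and have not tried to minimize the number of derivatives.
\begin{enumerate}[label=(B\arabic*)]
\item The mean measure of $\W$ has a positive density $\rho$. The functions $\rho$, $\Lambda_g$, $M_g$ and $P(C>t|G=g)$ are of class $C^9$ on $(0,\tau)$.
\item $V$ has a positive density $f$ on $(0,\tau)$, and $F(v,x)=f(v)E(e^{-Ux}|V=v)$ is of class $C^9$ on $(0,\tau)\times(0,\infty)$.
\end{enumerate}

\begin{theorem}
\label{Thm:Asy}
Assume (A1)--(A3), (S1), (N), (B1) and (B2). Then windows satisfying (W1)--(W4) exist. Fix any such windows and let $h=n^{-1/17}$.
\begin{enumerate}[label=(\alph*)]
\item If the effect is common, possibly time-varying, then $\sqrt n(\hat{\bar\beta}-\bar\beta)$ is asymptotically normal with mean zero.
\item If the effects are constant, possibly subtype-specific, then $\sqrt n(\hat\beta_0-\beta_0,\hat\beta_1-\beta_1)$ is asymptotically normal with mean zero.
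\end{enumerate}
In both cases the scaled error equals $n^{-1/2}\sum_{i=1}^n\psi(O_i)+o_p(1)$, where $\psi$ has mean zero and finite variance.
\end{theorem}

No moment of $U$ is needed. When the limiting variance is positive, subsampling gives asymptotically valid confidence intervals \citep{politis}. The result is pointwise in the parameters, and (N) excludes the null. For a common constant effect, the null is instead characterized by the contrast in Theorem \ref{Thm:Fixed}(a), which involves no derivatives.

\section{Two examples}
\label{Sec:Ex}

Let $\lambda_0=1$ and $\lambda_1=c>1$, with a common constant hazard ratio $\theta$. Whatever the dependence between $U$ and $V$, equation \eqref{Eq:Match} gives
\[
\sigma_1(v,t)=ct+(c-1)(\theta^{-1}-1)v .
\]
The slope in $t$ is the prognostic effect of the marker, and the slope in $v$ then gives $\theta$. The latter slope vanishes as $c\to1$.

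The second example shows that identification can fail at $c=1$, even if initiation before death is observed exactly. Let $\lambda_0=\lambda_1=1$, $U=1$ and $\theta<1$, and let $V$ be standard exponential. The distribution of $(V\wedge T,T)$ is determined by
\[
k_g(v,t)=e^{-2v-\theta(t-v)},\qquad N_g(t)=e^{-2t}.
\]
Now take any hazard ratio $\theta^*>\theta$, put $u=\theta/\theta^*$, and keep $\lambda_0=\lambda_1=1$. Let initiators have $U=u$ and initiation subdensity $e^{-(2-u)v}$. Let the remaining fraction $(1-u)/(2-u)$ have $V=\infty$ and $U=2$. Then
\[
k_g(v,t)=e^{-(2-u)v}e^{-uv-u\theta^*(t-v)}=e^{-2v-\theta(t-v)},\qquad
N_g(t)=\frac{e^{-2t}}{2-u}+\frac{(1-u)e^{-2t}}{2-u}=e^{-2t}.
\]
Without a prognostic marker, this protective treatment cannot be distinguished from a useless or a harmful one.

\section{Conclusion}
\label{Sec:Conc}

Under model \eqref{Eq:Model}, a prognostic marker that is independent of the confounder, of initiation and of the questionnaires can do the work of an instrument. The treatment time need never be observed, and its distribution need not be modeled. The information comes from the way risk-set calibration curves drift apart between subtypes.

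The assumptions are strong. Assumption (A1) fails if the subtype is related to the frailty, or if patients start treatment in response to symptoms that differ by subtype. Confounders that change during follow-up are not covered. Because the information comes from selection by death, we expect large samples to be needed when deaths are rare or the marker is weak. We have not studied finite-sample performance. Efficiency, data-driven choice of the windows, and inference that is uniform near the null remain open.

\appendix
\section*{Appendix}

Two facts are used repeatedly. First, let $P(D)>0$ and $V\le\min(t_0,t_1)$ on $D$. By \eqref{Eq:Key},
\begin{equation}
\label{Eq:Compare}
\Phi(V,t_0,t_1)>0\ \text{on }D\quad\Longrightarrow\quad P_0(D,t_0)<P_1(D,t_1),
\end{equation}
and likewise with both inequalities reversed. Second, for constant effects, $H_g(V,t)\le\max(1,\theta_g)\Lambda_g(t)$, and $H_g(V,t)=\Lambda_g(t)$ for $t<V$. If $E(U)<\infty$, dominated convergence gives
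\begin{equation}
\label{Eq:Zero}
\{1-S_g(t)\}/\Lambda_g(t)\to E(U)\qquad(t\downarrow0).
\end{equation}

\subsection*{A.1\quad Proof of Theorem \ref{Thm:Fixed}}

(a) Write $\Phi(v)=\Phi(v,t_0,t_1)$, so that $\Phi'=(\theta-1)(\lambda_1-\lambda_0)$. If $\beta<0$, then $\Phi$ is strictly decreasing. We must have $\Phi(w_1)\le0$, since otherwise \eqref{Eq:Compare} contradicts the equality on $D_1$. Hence $\Phi(V)<0$ on $D_2$, and $P_0(D_2,t_0)>P_1(D_2,t_1)$. The case $\beta>0$ is symmetric. If $\beta=0$, then $\Phi$ is constant. The equality on $D_1$ forces $\Phi=0$, and \eqref{Eq:Key} gives equality on $D_2$.

(b) Write $H_g=cH$, where $c=e^{\gamma g}$, $H(v,t)=\theta\Lambda(t)+(1-\theta)\Lambda(v\wedge t)$ and $\Lambda(t)=\int_0^t\lambda$. The right side of \eqref{Eq:Key} is continuous in $g$, so $S_g$ and $P_g(D_j,\cdot)$ are identified for every $g$ in the interval. By \eqref{Eq:Zero}, $(1-S_g)/(1-S_{g'})\to e^{\gamma(g-g')}$, so $\gamma$ is identified. For $t\in[w_1,\tau)$,
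\[
P_g(D_1,t)=E\bigl[I_{D_1}\exp\bigl(-cUH(V,w_1)-cU\theta\{\Lambda(t)-\Lambda(w_1)\}\bigr)\bigr].
\]
This is a Laplace transform in $c$. It is known on an interval, and therefore for all $c>0$. Differentiate at $c=0$ and subtract the result at $t=w_1$. This identifies $x(t)=p\theta\{\Lambda(t)-\Lambda(w_1)\}$, where $p=E(UI_{D_1})$.

The bivariate Laplace transform of $(UH(V,w_1),U/p)$ on $D_1$ is thus known on the open set $\{(c,cx(t)):c>0,\ w_1<t<\tau\}$. Hence the distribution of this pair given $D_1$ is identified, and so is that of its ratio $pH(V,w_1)$. The extreme points of the support of the ratio are $p\Lambda(w_1)$ and $p\theta\Lambda(w_1)$. Their quotient identifies $|\beta|$.

For the sign, fix $t_1\in(w_2,\tau)$ and take two marker values, ordered by $\gamma g$. If they are close enough, a matching $t_0\in(w_2,\tau)$ exists, by continuity and strict monotonicity in $t$. The argument of part (a) then applies. \qed

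\subsection*{A.2\quad Proof of Theorem \ref{Thm:NP}}

Consider two specifications that satisfy (A1)--(A3) and the same one of (S1) and (S2), and that give the same distribution of $O$. Mark the second with a star. Let $\bar M=\min_gM_g(\tau)$.

\begin{lemma}
\label{Lem:Link}
(i) The function $\ell=M_g^*\circ M_g^{-1}$ on $(0,\bar M)$ does not depend on $g$. For every compact interval in $(0,\bar M)$ there is $v_0>0$ such that, for $x$ in that interval and $0<v<v_0$,
\begin{equation}
\label{Eq:Link}
\ell\{x+b(v)\}=\ell(x)+b^*(v).
\end{equation}
(ii) If $\ell(x)=rx$ for all small $x$, then $M_g^*=rM_g$ and $b^*=rb$ on $(0,\tau)$.
\end{lemma}

\begin{proof}
Call $D$ a \textit{local event} for $[a,a']$ if $D\subset\{a<V\le a'\}$, $P(D)>0$, and $P_g(D,t)=P_g^*(D,t)$ for $g=0,1$ and $t\in[a',\tau)$. We first show that every $v\in(0,\tau)$ lies inside arbitrarily short intervals that have a local event.

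Under (S2), take $D=\{a\le w_L,\ w_R\le a'\}$. Under (S1), let $\nu$ be the mean measure of $\W$. For Borel sets $B\subset(0,t]$,
\[
E\Bigl\{\sum_{W\in\W\cap B}X(W)\Bigm|\tilde T>t,G=g\Bigr\}=\int_B\frac{K_g(w,t)}{S_g(t)}\,\nu(dw),
\]
and the same expectation without $X(W)$ equals $\nu(B)$. Use this for rational $t$, and then continuity in $t$. It follows that $K_g(w,\cdot)=K_g^*(w,\cdot)$ on $[w,\tau)$ for $\nu$-almost every $w$. Such $w$ are dense, and for two of them we take $D=\{a<V\le a'\}$.

(i) Let $0<v<t_g<\tau$ for $g=0,1$. The functions $\Phi$ and $\Phi^*$ cannot have strictly opposite signs at $(v,t_0,t_1)$. If they did, \eqref{Eq:Compare} would give contradictory inequalities for a local event near $v$. Both are continuous and strictly increasing in $t_0$, so if only one of them vanished, a small change in $t_0$ would produce opposite signs. Thus $\Phi$ and $\Phi^*$ have the same zeros.

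Put $\ell_g=M_g^*\circ M_g^{-1}$. For $x$ in a compact subinterval of $(0,\bar M)$ and all small $v$, the times $t_1=M_1^{-1}(x)$ and $t_0=M_0^{-1}\{x+b(v)\}$ lie in $(v,\tau)$ and give $\Phi=0$. Hence $\ell_0\{x+b(v)\}=\ell_1(x)+b^*(v)$. Letting $v\downarrow0$ gives $\ell_0=\ell_1$, and \eqref{Eq:Link} follows.

(ii) Multiply $U^*$ by $r$ and divide the starred hazards by $r$. We may then assume that $r=1$, so that $M_g^*=M_g$ near zero. For a local event $D$ for $[a,a']$, let
\[
L_g(x)=E\bigl[I_D\exp(-U\{x+e_g(V)\})\bigr],\qquad x>M_g(a').
\]
This is the Laplace transform of a finite measure on $(0,\infty)$, evaluated at $x-M_g(a')$. It is therefore real analytic and strictly decreasing. Moreover,
\begin{equation}
\label{Eq:L}
L_g\{M_g(t)\}=L_g^*\{M_g^*(t)\},\qquad a'<t<\tau.
\end{equation}
Take $a'$ so small that $M_g^*=M_g$ on an interval extending beyond $a'$. Then $L_g=L_g^*$ on an interval, and hence on $(M_g(a'),\infty)$. Now \eqref{Eq:L} gives $M_g^*=M_g$ on all of $(0,\tau)$. By \eqref{Eq:L} and analyticity again, $L_g=L_g^*$ for every local event.

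Suppose that $b(v)>d>b^*(v)$ for some $v$ and $d$. Take a local event for an interval on which these inequalities persist. For large $x$, we get $L_0(x+d)>L_1(x)$ and $L_0^*(x+d)<L_1^*(x)$, which is a contradiction. The case $b(v)<b^*(v)$ is symmetric.
\end{proof}

To prove the theorem, note that $\ell$ is continuously differentiable by (A2). Fix a compact interval in $(0,\bar M)$. Differentiating \eqref{Eq:Link} in $x$ gives $\ell'\{x+b(v)\}=\ell'(x)$ for $v<v_0$. Since $b$ is continuous and $b(0)=0$, (N) implies that its values on $(0,v_0)$ cover an open interval with an endpoint at zero. Thus $\ell'$ is invariant under all small shifts in one direction, and is constant on the compact interval. As that interval was arbitrary and $\ell(0+)=0$, we have $\ell(x)=rx$ for some $r>0$.

Lemma \ref{Lem:Link}(ii) and the identity $\Lambda_1-\Lambda_0=b+M_1-M_0$ now give
\begin{equation}
\label{Eq:Scale}
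M_g^*=rM_g,\qquad \Lambda_1^*-\Lambda_0^*=r(\Lambda_1-\Lambda_0).
\end{equation}
For a common effect, $\mu_1-\mu_0=\theta(\lambda_1-\lambda_0)$, and $r$ cancels in \eqref{Eq:Wald}. \qed

\subsection*{A.3\quad Proof of Theorem \ref{Thm:Const}}

Scale both specifications so that $E(U)=E(U^*)=1$. By \eqref{Eq:Zero}, $\Lambda_g^*(t)/\Lambda_g(t)\to1$ as $t\downarrow0$. Hence $\ell(x)/x\to\theta_g^*/\theta_g$ as $x\downarrow0$. By Lemma \ref{Lem:Link}(i), this limit has the same value $r$ for both subtypes. We show that $r=1$.

\textit{Case 1: (N) holds.} Then \eqref{Eq:Scale} holds with this $r$. Its first part gives $\Lambda_g^*=M_g^*/\theta_g^*=\Lambda_g$, and its second part then forces $r=1$.

If (N) fails, then $b=0$ near zero, and \eqref{Eq:Link} shows that $b^*=0$ near zero. That is, for small $t$,
\begin{equation}
\label{Eq:Degen}
(1-\theta_1)\Lambda_1=(1-\theta_0)\Lambda_0,\qquad(1-r\theta_1)\Lambda_1^*=(1-r\theta_0)\Lambda_0^*.
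\end{equation}
By the first equation, either both $\theta_g$ equal one or neither does.

\textit{Case 2: $\theta_0=\theta_1=1$.} The second equation reads $(1-r)(\Lambda_1^*-\Lambda_0^*)=0$, so $r=1$ by (A2).

\textit{Case 3: (N) fails and neither $\theta_g$ equals one.} Then $\Lambda_1=c\Lambda_0$ near zero, where $c>1$ and $c-1=c\theta_1-\theta_0$. Divide the second equation in \eqref{Eq:Degen} by $\Lambda_0^*$ and let $t\downarrow0$. This gives $c-1=r(c\theta_1-\theta_0)$, so $r=1$.

Thus $\beta_0$ and $\beta_1$ are identified. Now assume (S1), and consider
\[
P(T^v>t|G=g)=E\exp\{-UH_g(v,t)\}.
\]
In Case 2 this is $S_g(t)$. In Case 1 we have shown that $\Lambda_g$ is identified. In Case 3, put $c'=c\theta_1/\theta_0=1+(c-1)/\theta_0>1$. By \eqref{Eq:Degen}, $M_1=c'M_0$ and $M_1^*=c'M_0^*$ near zero, so $\ell(c'x)=c'\ell(x)$ for small $x$. Therefore $\ell(x)=(c')^j\ell\{(c')^{-j}x\}\to x$ as $j\to\infty$, and Lemma \ref{Lem:Link}(ii) identifies $\Lambda_g$.

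It remains to identify the distribution of $U$ in Cases 1 and 3. By right continuity in $w$ and continuity in $t$, $K_g(w,t)$ is identified for all $w\le t<\tau$. Together with $S_g$, it determines the distribution of $(V\wedge T,T)$ on $\{T<\tau\}$ given $G=g$. For $0<x<\min(1,\theta_g)\Lambda_g(\tau)$,
\[
P\{T<\tau,\ H_g(V\wedge T,T)\le x\,|\,G=g\}=1-E(e^{-Ux}).
\]
The left side is identified, and a Laplace transform is determined by its values on an interval. \qed

\subsection*{A.4\quad Proof of Theorem \ref{Thm:Asy}}

\textit{Smoothness.} For $0<a<w\le t<a'<\tau$,
\begin{align*}
K_g(w,t)&=E\bigl[I\{V\le a\}e^{-UH_g(V,t)}\bigr]+\int_a^wF\{v,M_g(t)+e_g(v)\}\,dv,\\
N_g(t)&=\int_t^{a'}F\{v,\Lambda_g(t)\}\,dv+E\bigl[I\{V>a'\}e^{-U\Lambda_g(t)}\bigr].
\end{align*}
The two expectations are analytic functions of $M_g(t)$ and $\Lambda_g(t)$, respectively. So $K_g$ is $C^9$ up to the diagonal, and $S_g$ is $C^9$. Also $k_g(w,t)=F\{w,H_g(w,t)\}$, and
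\begin{equation}
\label{Eq:Signs}
\partial_tk_g<0,\qquad N_0'(t)+k_0(t,t)=-\lambda_0(t)E\bigl[UI\{V>t\}e^{-U\Lambda_0(t)}\bigr]<0.
\end{equation}
Since $F$ is strictly decreasing in its second argument, $\sigma_g$ is given by \eqref{Eq:Match}. This justifies \eqref{Eq:q}--\eqref{Eq:Delta}.

\textit{Existence of windows.} Choose $\sup J$ so that $\max_gM_g(\sup J)<\bar M$. The solution $s$ of $H_0(v,s)=\Lambda_1(v)$ exceeds $v$, and tends to zero with $v$. Hence (W2) and (W4) hold if $I_1$ and $I_2$ are short intervals near a sufficiently small $v$, and $0<\inf J<\min I_1$. With $J$ fixed, (W1) holds whenever $I_0$ is close enough to zero, because $b(0)=0$. By (N), there is such an $I_0$ on which $b'$ has no zero, which gives (W3).

\textit{The equation for $\theta_0$.} Suppose the effects are constant. By (W2) and (W4), $y(v,x)\in J$ for $v\in I_1$ and $0\le x\le\max(1,\theta_0)$. Put $s=y(v,\theta)$. Changing variables from $z$ to $w=w_z$ in \eqref{Eq:R} gives
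\[
R(v,\theta)=N_0(s)+\int_v^sk_0(w,\omega)\,dw,\qquad\text{where}\quad\int_w^\omega m_0=\Delta(v)-\theta^{-1}\int_v^wm_0 .
\]
At $\theta=\theta_0$ we have $\Lambda_0(s)=H_0(w,\omega)=\Lambda_1(v)$. Therefore
\[
R(v,\theta_0)=E\bigl[I\{V>s\}e^{-U\Lambda_1(v)}\bigr]+\int_v^sF\{w,\Lambda_1(v)\}\,dw=N_1(v).
\]
For general $\theta$, since $\omega=s$ at $w=s$,
\begin{equation}
\label{Eq:dR}
\partial_\theta R=\{N_0'(s)+k_0(s,s)\}\frac{\Delta(v)}{m_0(s)}+\int_v^s\partial_tk_0(w,\omega)\frac{\int_v^wm_0}{\theta^2m_0(\omega)}\,dw .
\end{equation}
This is negative by \eqref{Eq:Signs}, so $\theta_0$ is the only root of \eqref{Eq:Q}, and $Q'(\theta_0)<0$.

\medskip
The rest of the proof has a deterministic and a stochastic part. Let $\Psi(\xi)$ denote $\bar\beta$ in case (a) and $(\beta_0,\beta_1)$ in case (b), computed as in Section \ref{SubSec:Est}. Let $\delta\xi=(\delta K_0,\delta K_1,\delta S_0,\delta S_1)$ be a perturbation with norm $\eta$ in $C^3(\D)$. Call a linear functional of $\delta\xi$ \textit{admissible} if it is a finite sum of terms
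\[
\iint a(w,t)\,\delta K_g(w,t)\,dw\,dt,\qquad\int a(w)\,\delta K_g\{w,\zeta(w)\}\,dw,\qquad\int a(t)\,\delta S_g(t)\,dt,
\]
with $a$ bounded and measurable, $\zeta$ continuous, and all arguments within $\D$. No derivative of $\delta\xi$ appears in these terms.

\begin{lemma}
\label{Lem:Det}
For small $\eta$, $\Psi(\xi+\delta\xi)$ is defined and equals $\Psi(\xi)+\dot\Psi(\delta\xi)+O(\eta^2)$, where each component of $\dot\Psi$ is admissible.
\end{lemma}

\begin{proof}
A hat denotes a quantity computed from $\xi+\delta\xi$. Call a function $Z$ on a compact interval or rectangle, computed from $\xi$, \textit{regular} if it has the following two properties.
\begin{itemize}
\item $\hat Z=Z+\delta Z+O(\eta^2)$ uniformly, with $\delta Z$ linear in $\delta\xi$ and uniformly $O(\eta)$.
\item $\int\phi\,\delta Z$ is admissible for every $C^2$ function $\phi$ supported in the interior of the domain.
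\end{itemize}
All unperturbed functions below are at least $C^4$. Regularity is therefore preserved by smooth pointwise operations, and by integrating out one variable against a $\chi_j$.

\textit{Step 1: the matching maps.} Work on the rectangle in (W1), or on that in (W2) with $g=1$. Write $\sigma=\sigma_g$, $k=k_{1-g}$ and $\delta k_g=\partial_w\delta K_g$. By \eqref{Eq:Signs}, $\partial_t\hat k$ is negative and bounded away from zero on $\D$ for small $\eta$. So $\hat\sigma$ exists and is unique, and implicit differentiation shows that $d=\hat\sigma-\sigma$ is $O(\eta)$ in $C^2$. Put
\[
\delta\sigma=\{\delta k_g(v,t)-\delta k(v,\sigma)\}/\partial_tk(v,\sigma).
\]
Taylor's formula, applied to $\hat k(v,\hat\sigma)=\hat k_g(v,t)$, gives
\[
\partial_tk(v,\sigma)(d-\delta\sigma)=-d^2\int_0^1(1-z)\,\partial_t^2k(v,\sigma+zd)\,dz-d\int_0^1\partial_t\delta k(v,\sigma+zd)\,dz .
\]
Both terms are $O(\eta^2)$ in $C^1$.

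For a $C^1$ weight $\phi$ supported in the interior, $\iint\phi\,\delta\sigma$ is admissible. To see this, change variables from $t$ to $\sigma$ in the term containing $\delta k(v,\sigma)$, which is allowed because $\partial_t\sigma>0$. Then integrate each term by parts in $v$.

The linear term of $\hat q_g-q_g$ is $(\partial_v\delta\sigma-q_g\partial_t\delta\sigma)/\partial_t\sigma$. One more integration by parts shows that $q_g$ is regular. Hence $m_g$ is regular on $\bar J$. Also $\hat m_g-m_g=O(\eta)$ in $C^1$, because $d=O(\eta)$ in $C^2$. In case (a), $m_1-m_0>0$ and the argument of the logarithm in \eqref{Eq:bar} is $e^{-\beta(v)}>0$. That logarithm is therefore regular on $I_1$, which proves the lemma in case (a).

\textit{Step 2: integrals of $\delta m_g$.} Let $\phi$ be a $C^2$ weight on a compact rectangle, and let $y_1,y_2$ be $C^3$ maps from the rectangle into $J$. Suppose that each $y_j$ has a positive derivative in one of the variables, and that $\phi$ vanishes near both ends of the range of that variable. Then
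\begin{equation}
\label{Eq:Int}
\iint\phi\int_{y_1}^{y_2}\delta m_g=\int\phi^\dagger(x)\,\delta m_g(x)\,dx,\qquad \phi^\dagger(x)=\iint\phi\,[I\{y_1\le x\}-I\{y_2\le x\}].
\end{equation}
Changing that variable to $y_j$ shows that each of the two terms of $\phi^\dagger$ is the integral up to $x$ of a $C^2$ function. Their difference vanishes near both ends of $J$. So \eqref{Eq:Int} is admissible.

Expanding \eqref{Eq:Delta} and the definition of $y$ gives, with uniform $O(\eta^2)$ remainders,
\begin{align*}
\delta\Delta(v)&=\int\chi_2(t)\Bigl\{m_0(\sigma_1)\,\delta\sigma_1+\int_v^{\sigma_1}\delta m_0-\int_v^t\delta m_1\Bigr\}dt,\\
\delta y(v,x)&=\Bigl\{x\,\delta\Delta(v)-\int_v^{y}\delta m_0\Bigr\}\Big/m_0(y).
\end{align*}
By Step 1 and \eqref{Eq:Int}, $\Delta$ is regular. Since $\Delta'=\lambda_1-\lambda_0>0$, we also have
\begin{equation}
\label{Eq:dy}
\partial_vy(v,x)=\{m_0(v)+x\Delta'(v)\}/m_0(y)>0\qquad(x\ge0).
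\end{equation}

\textit{Step 3: the function $Q$ at $\theta_0$.} The perturbed points $(\hat w_z,\hat t_z)$ remain in the convex set $\D$, because $\hat\Delta>0$ implies $\hat t_z\ge\hat w_z$. The perturbations of $N_0$, $k_0$ and $m_0$ are $O(\eta)$ in $C^1$. So, with $s=y(v,\theta_0)$, the difference $\hat R(v,\theta_0)-R(v,\theta_0)$ equals
\begin{multline*}
\delta N_0(s)+N_0'(s)\,\delta s\\
+\int_0^1\bigl\{c_1\,\delta w_z+c_2\,\delta t_z+c_3\,\delta\Delta(v)+c_4\,\delta m_0(w_z)+c_5\,\delta k_0(w_z,t_z)\bigr\}dz+O(\eta^2),
\end{multline*}
for $C^2$ functions $c_j(v,z)$. Integrate against $\chi_1(v)$. The terms in $\delta s$, $\delta w_z$, $\delta t_z$ and $\delta\Delta$ are admissible by Step 2 and \eqref{Eq:dy}. The terms in $\delta N_0(s)$ and $\delta m_0(w_z)$ are admissible after changing variables from $v$ to $s$ and to $w_z$, respectively. The functional $\int\chi_1\delta N_1$ is admissible as it stands.

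For the last term, consider the map $(v,z)\mapsto(w_z,t_z)$ on $I_1\times[0,1]$. It is injective, because $H_0(w_z,t_z)=\Lambda_1(v)$ determines $v$, and $w_z$ then determines $z$. Its Jacobian is
\[
-\frac{\Delta(v)\{m_0(v)+\theta_0\Delta'(v)\}}{m_0(w_z)m_0(t_z)}\ne0 .
\]
Let $\Omega$ be its image. The term equals $\iint_\Omega a\,\partial_w\delta K_0\,dw\,dt$ for a $C^1$ function $a$. By Green's theorem, this is
\[
-\iint_\Omega(\partial_wa)\,\delta K_0\,dw\,dt+\oint_{\partial\Omega}a\,\delta K_0\,dt .
\]
The function $a$ vanishes on the two sides where $v$ is an endpoint of $I_1$. The other two sides are the graphs $t=y(w,1)$ and $t=w$. So this term is admissible too. We conclude that $\hat Q(\theta_0)=\delta Q+O(\eta^2)$, with $\delta Q$ admissible.

\textit{Step 4: the root.} For small $\eta$, the strict inequalities in \eqref{Eq:Signs} hold for the perturbed functions on $\D$. By \eqref{Eq:dR}, $\hat Q$ is then strictly decreasing on its domain, and $\hat Q'(\theta)=Q'(\theta_0)+O(\eta+|\theta-\theta_0|)$ near $\theta_0$. Hence it has a unique root, which satisfies
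\[
\hat\theta_0-\theta_0=-\delta Q/Q'(\theta_0)+O(\eta^2).
\]
Finally, \eqref{Eq:theta1} is a smooth function of $\theta_0$ and of integrals of the regular functions $m_0$, $m_1$ and $\Delta$. Taking logarithms completes the proof.
\end{proof}

\begin{lemma}
\label{Lem:Stoch}
The norm of $\hat\xi-\xi$ in $C^3(\D)$ is $o_p(n^{-1/4})$. Every admissible functional of $\hat\xi-\xi$ equals $n^{-1}\sum_i\psi(O_i)+o_p(n^{-1/2})$, for some $\psi$ with mean zero and finite variance.
\end{lemma}

\begin{proof}
Let
\[
B_g(w,t)=P(G=g)\rho(w)P(C>t|G=g)S_g(t),\qquad A_g=B_gK_g/S_g .
\]
These are $C^9$ on $\{0<w\le t<\tau\}$, and $B_g$ is bounded away from zero on $\D$. By (A1), (A3) and (S1),
\[
E\hat A_g(w,t)=\iint A_g(w-hu,t+hu')\kappa(u)\kappa(u')\,du\,du'.
\]
The bias of a derivative of order $j\le3$ is therefore $O(h^{9-j})$, uniformly on $\D$.

Let $Z_n(x,y)$ be the centered sample mean of $I\{G=g,\tilde T>y\}\sum_{W\in\W}X(W)I\{W\le x\}$. This is a bounded sum of indicators from Vapnik--Chervonenkis classes, so $\sup|Z_n|=O_p(n^{-1/2})$. Moreover,
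\[
(\hat A_g-E\hat A_g)(w,t)=h^{-1}\iint Z_n(w-hu,t+hu')\kappa'(u)\kappa(u')\,du\,du'.
\]
Each derivative of this convolution costs a factor $h^{-1}$. Hence the $C^3$ norm of $\hat A_g-A_g$ is
\[
O_p(n^{-1/2}h^{-4}+h^6)=O_p(n^{-9/34})=o_p(n^{-1/4}).
\]
The same argument applies to $\hat B_g$.

For $\hat S_g$ we use two standard facts on $[0,\tau']$, for any $\tau'<\tau$. The process $\sqrt n(S_g^{KM}-S_g)$ converges weakly to a Gaussian process with continuous paths \citep{breslow}. It also equals, up to a uniformly $o_p(1)$ term, a normalized sum of independent, identically distributed, bounded, mean-zero processes \citep{lo}. The first fact gives the same $C^3$ bound for $\hat S_g$, and so proves the first claim.

Since $nh^{18}\to0$, asymptotic equicontinuity gives $\sup|\hat S_g-S_g^{KM}|=o_p(n^{-1/2})$ on $[\tau_1,\tau_2]$. Therefore, uniformly on $\D$,
\[
\hat K_g-K_g=\frac{K_g}{S_g}(S_g^{KM}-S_g)+\frac{S_g}{B_g}(\hat A_g-E\hat A_g)-\frac{K_g}{B_g}(\hat B_g-E\hat B_g)+o_p(n^{-1/2}).
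\]
Admissible functionals are bounded in the supremum norm, so the second fact handles all the Kaplan--Meier terms. For the other terms, absorb the bounded coefficients into $a$, and extend $a$ by zero and $\zeta$ continuously. A functional of $\hat A_g-E\hat A_g$ of the first or second type is the centered sample mean of
\[
\psi_h(O)=I\{G=g\}\sum_{W\in\W}X(W)\iint a^\dagger(W+hu,\tilde T-hu')\kappa(u)\kappa(u')\,du\,du',
\]
where $a^\dagger(w,y)=\int a(w,t)I\{t<y\}dt$ or $a^\dagger(w,y)=a(w)I\{\zeta(w)<y\}$, respectively.

The functions $\psi_h$ are uniformly bounded. As $h\to0$, they converge in $L^1$, and hence in $L^2$, to
\[
\psi_0(O)=I\{G=g\}\sum_{W\in\W}X(W)\,a^\dagger(W,\tilde T).
\]
Indeed, translation of $a$ is continuous in $L^1$, and $\rho$ is locally bounded. In the first case $a^\dagger$ is Lipschitz in $y$. In the second, the indicator converges almost surely, because $\tilde T$ is independent of $\W$ and has no atoms in $(0,\tau)$. By Chebyshev's inequality, replacing $\psi_h$ by $\psi_0$ changes the centered sample mean by $o_p(n^{-1/2})$. The terms in $\hat B_g$ are treated in the same way, without the factor $X(W)$.
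\end{proof}

Apply Lemma \ref{Lem:Det} with $\delta\xi=\hat\xi-\xi$. By Lemma \ref{Lem:Stoch}, the estimator is defined with probability tending to one, and the remainder $O(\eta^2)$ is $o_p(n^{-1/2})$. Up to $o_p(n^{-1/2})$, the linear term is an average of independent, identically distributed, mean-zero variables with finite variance. The central limit theorem completes the proof of Theorem \ref{Thm:Asy}. \qed

\end{document}
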